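\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\score}{sc}

\title{Extended Justified Representation Characterizes PAV\\ among Weighted PAV Rules: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Aziz, Brill, Conitzer, Elkind, Freeman and Walsh that Proportional Approval Voting (PAV) satisfies extended justified representation (EJR), and that no other weighted PAV rule with non-negative weights and first weight~$1$ does. We prove it from the definitions, with one short argument for each half. The simplification lies in the second half, where one election and one comparison replace two lemmas with separate constructions and estimates. For the first half we give a pared-down form of a known averaging argument, and claim no new idea. As a supplement, for each fixed committee size we determine the non-increasing weight vectors under which every winning committee provides EJR.
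\end{abstract}

\section{Introduction}

In approval-based committee voting, each voter names the candidates she finds acceptable, and $k$ candidates are to be elected. A classic family of rules, due to \citet{Thiele}, gives a voter $w_j$ points for her $j$-th approved committee member and elects a committee with the largest total. These are the \emph{weighted PAV rules}; \emph{Proportional Approval Voting} (PAV) is the one with $w_j=\frac1j$.

\citet{ABC} justified this choice of weights by an axiom, \emph{extended justified representation} (EJR). The axiom asks that whenever an $\frac{\ell}{k}$ fraction of the voters agree on $\ell$ candidates, one of these voters has $\ell$ representatives. Their main result has two halves. PAV satisfies EJR (their Theorem~10), and every other weighted PAV rule with non-negative weights and $w_1=1$ fails it (their Theorem~11). Their proof of the first half ends with an equality case, which is settled with the help of an earlier theorem. Their proof of the second half consists of two lemmas, one for a weight above $\frac1j$ and one for a weight below $\frac1j$, each with its own election and its own estimate.

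In this paper, we prove both halves at full strength: the weights need not be monotone, and ties may be broken in any way. Both arguments concern the deletion of one candidate from a set of $k+1$, and both turn on the products $jw_j$. If these products are all equal, a random deletion costs every represented voter the same amount in expectation, and EJR follows. If $aw_a<bw_b$ for some $a$ and $b$, then a party with $a$ candidates loses a deserved seat to many parties with $b$ candidates each. It does not matter whether $a$ or $b$ is larger, so there are no cases to distinguish.

Our claim to simplicity rests on the second half, and through it on the theorem as a whole. For the first half taken alone, we improve on the simplest known proof in presentation only: our argument is shorter than the original one, but the inequality behind it is that of \citet{Halpern}. Section~\ref{sec:related} makes the comparison precise.

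After fixing notation in Section~\ref{sec:prelim}, we give the entire proof in Section~\ref{sec:main}. Section~\ref{sec:fixed}, which that proof does not use, gives an exact criterion for a fixed committee size when the weights are non-increasing. We end with related work and an open question.

\section{Preliminaries}\label{sec:prelim}

An \emph{election} consists of a set of voters $N=\{1,\dots,n\}$ with $n\ge1$, a finite set of candidates $C$, a ballot $A_i\subseteq C$ for each $i\in N$, and an integer $k$ with $1\le k\le |C|$. Voter $i$ \emph{approves} the candidates in $A_i$. A \emph{committee} is a set of $k$ candidates.

\medskip
\noindent\textbf{Weighted PAV rules}\quad
A \emph{weight vector} is a sequence $\w=(w_1,w_2,\dots)$ of non-negative reals with $w_1=1$. The \emph{score} of a set $X\subseteq C$ of any size is
\[
\score(X)=\sum_{i\in N}\ \sum_{j=1}^{|A_i\cap X|}w_j .
\]
Thus a voter who approves $j$ members of $X$ loses $w_j$ if one of these $j$ members is deleted, and nothing if another member is deleted. A committee is \emph{winning} under $\w$-PAV if no committee has a higher score. PAV is the rule with $\w=(1,\frac12,\frac13,\dots)$.

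\begin{definition}[Extended justified representation; \citealp{ABC}]
A committee $W$ \emph{violates EJR} if there are an integer $\ell\in\{1,\dots,k\}$ and a group $N^*\subseteq N$ such that
\[
|N^*|\ge \ell\cdot\frac nk,\qquad
\Bigl|\bigcap_{i\in N^*}A_i\Bigr|\ge\ell,\qquad
|A_i\cap W|<\ell\ \text{ for all } i\in N^*.
\]
Otherwise $W$ \emph{provides EJR}. A rule \emph{satisfies EJR} if its output provides EJR in every election.
\end{definition}

\section{Extended Justified Representation under Weighted PAV Rules}\label{sec:main}

We start with PAV. To improve a committee that violates EJR, we add a candidate and then delete one at random.

\begin{theorem}\label{thm:pav}
In every election, every committee that is winning under PAV provides EJR.
\end{theorem}

\begin{proof}
Let $W$ violate EJR, as witnessed by $\ell$ and $N^*$. The voters in $N^*$ have $\ell$ candidates in common, but each approves fewer than $\ell$ members of $W$, so they all approve some $c\notin W$. Add $c$ to $W$. Each voter in $N^*$ gains at least $\frac1\ell$ and nobody loses, so the score rises by at least $\frac{|N^*|}{\ell}\ge\frac nk$.

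Now delete one of the $k+1$ members, possibly $c$, uniformly at random. A voter who approves $j\ge1$ of them loses $\frac1j$ with probability $\frac{j}{k+1}$, so the expected total loss is at most $\frac{n}{k+1}<\frac nk$. Hence some deletion leaves a committee with a higher score than $W$, and $W$ is not winning.
\end{proof}

Next, we rule out all other weight vectors at once.

\begin{theorem}\label{thm:unique}
For every weight vector $\w\ne(1,\frac12,\frac13,\dots)$ there is an election in which every committee that is winning under $\w$-PAV violates EJR.
\end{theorem}

\begin{proof}
Since $w_1=1$, the products $jw_j$ are not all equal. Choose $a,b$ with $aw_a<bw_b$, and then an integer $t\ge2$ so large that
\begin{equation}\label{eq:t}
at\,w_a<(bt-1)\,w_b .
\end{equation}
Let $C$ consist of a block $C_0$ of $a$ candidates and $t$ further blocks of $b$ candidates each, all disjoint. The block $C_0$ is the ballot of $at$ voters, and each further block is the ballot of $bt-1$ voters. Set $k=|C|-1=a+bt-1$. Then $n=at+t(bt-1)=tk$.

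A committee is obtained by deleting one candidate from $C$. This costs $at\,w_a$ if the candidate lies in $C_0$, and $(bt-1)w_b$ otherwise. By \eqref{eq:t}, every winning committee therefore omits a member of $C_0$. The $at=a\cdot\frac nk$ voters who agree on the $a$ candidates of $C_0$ are left with $a-1$ representatives each, which violates EJR with $\ell=a$.
\end{proof}

This completes the proof of the characterization: however ties are broken, $\w$-PAV satisfies EJR if and only if $\w=(1,\frac12,\frac13,\dots)$. The following example shows the same construction at work on both sides of the harmonic weights.

\begin{example}
For $\w=(1,1,\dots)$, take $a=1$, $b=2$, $t=2$, so that $k=4$ and $n=8$. The two deletion costs are $2$ and $3$, and a quarter of the voters get no seat. For $\w=(1,\frac13,\frac15,\dots)$, take $a=2$, $b=1$, $t=4$, so that $k=5$ and $n=20$. The costs are $\frac83$ and $3$, and two fifths of the voters get only one seat.
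\end{example}

\begin{remark}
The two proofs also give the known strengthenings below. The proof of Theorem~\ref{thm:pav} needs only one common candidate outside $W$ and the bound $|N^*|>\ell\cdot\frac{n}{k+1}$, and it improves $W$ by a single swap. So every committee whose PAV score cannot be raised by a swap provides the Droop version of the axiom EJR+ \citep{BP,CE}. In the proof of Theorem~\ref{thm:unique}, the ballots of the group jointly contain only $a-1$ winners. So the weaker axiom of proportional justified representation fails as well \citep{PJR}.
\end{remark}

\section{Committees of a Fixed Size}\label{sec:fixed}

The election in Theorem~\ref{thm:unique} has many seats when $\w$ is close to the harmonic vector. One may ask whether this is necessary. The next theorem shows that it is.

\begin{theorem}\label{thm:fixed}
Fix $k\ge1$ and a weight vector $\w$. If
\begin{equation}\label{eq:crit}
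(k+1-a)\,a\,w_a>(k-a)\,b\,w_b\qquad\text{for all } a,b\in\{1,\dots,k\},
\end{equation}
then in every election with committee size $k$, every committee that is winning under $\w$-PAV provides EJR. If $\w$ is non-increasing, the converse holds too.
\end{theorem}

\begin{proof}
Assume \eqref{eq:crit} and put $M=\max_{b\le k}bw_b$. Let $W$ violate EJR, and take $\ell$, $N^*$ and $c$ as in the proof of Theorem~\ref{thm:pav}. We add up the changes in score over the $k$ ways of replacing a member of $W$ by $c$. A voter in $N^*$ approves $a-1$ members of $W$ for some $a\in\{1,\dots,\ell\}$. She gains $w_a$ in $k+1-a$ of the swaps and is unaffected by the others. By \eqref{eq:crit}, her total gain is
\[
(k+1-a)\,w_a>\Bigl(\frac ka-1\Bigr)M\ge\Bigl(\frac k\ell-1\Bigr)M .
\]
Any other voter loses at most $M$ in total: if she approves $b\ge1$ members of $W$, she loses $w_b$ in at most $b$ swaps and nothing in the rest, and if she approves none, she never loses. So the sum of all changes exceeds
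\[
|N^*|\Bigl(\frac k\ell-1\Bigr)M-(n-|N^*|)M=\Bigl(\frac k\ell\,|N^*|-n\Bigr)M\ge0 .
\]
Some swap therefore raises the score, and $W$ is not winning.

Conversely, let $\w$ be non-increasing, and suppose that \eqref{eq:crit} fails for the pair $(a,b)$. Let $C=W\cup T$, where $W=\mathbb Z/k\mathbb Z$ and $T$ is a set of $a$ further candidates. For each $x\in W$, create $a$ voters of the first kind, with ballot $T\cup\{x+j : 1\le j<a\}$, and $k-a$ voters of the second kind, with ballot $\{x+j : 1\le j\le b\}$. Then $n=k^2$, and the $ak$ voters of the first kind show that $W$ violates EJR with $\ell=a$.

It remains to check that $W$ is winning. Any committee $W'$ arises from $W$ by replacing a set $R\subseteq W$ with $|R|$ members of $T$. As $\w$ is non-increasing, a voter $i$ of the first kind gains at most $w_a|R\setminus A_i|$, and a voter $i$ of the second kind loses at least $w_b|R\cap A_i|$. Each member of $W$ is missing from exactly $(k+1-a)a$ ballots of the first kind and lies on exactly $(k-a)b$ ballots of the second kind. Hence
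\[
\score(W')-\score(W)\le|R|\bigl((k+1-a)\,a\,w_a-(k-a)\,b\,w_b\bigr)\le0. \qedhere
\]
\end{proof}

For PAV, condition \eqref{eq:crit} reads $k+1-a>k-a$. These inequalities are strict, so for every $K$ a sufficiently small change of $w_2$ preserves EJR for all $k\le K$. At small sizes there is considerable freedom. For non-increasing weights, the condition is $0<w_2<1$ when $k=2$, and it is $\frac14<w_2<\frac34$, $0<w_3<\frac12$ when $k=3$.

\section{Related Work}\label{sec:related}

\noindent\textbf{PAV satisfies EJR}\quad
The basic count, that a voter's marginal contributions to the PAV score add up to at most~$1$, is due to \citet{ABC}. They apply it to $W$ itself. The gain and the loss are then both compared with $\frac nk$, which is the source of their equality case. \citet{SLES} and \citet{AEH} sum over all $k$ swaps and obtain a polynomial-time local search; the first part of Theorem~\ref{thm:fixed} applies their method to general weights. \citet{Janson} and \citet{CE} obtain the guarantee for the Droop quota.

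The closest predecessor of our proof of Theorem~\ref{thm:pav} is that of \citet[Lemmas~3.5 and~3.6]{Halpern}. In our normalization, they show that if adding $c$ gains $\Delta$, then some swap gains at least $((k+1)\Delta-n)/k$, and that EJR holds if every such $\Delta$ is below $\frac nk$. They point out that this yields a simple proof that PAV satisfies EJR. The idea of counting in $W\cup\{c\}$ comes from their work; see also \citet{Casey}, \citet{Skowron} and \citet{Baychkov} for recent uses of this and closely related bounds. We only phrase the count as a random deletion that may hit $c$, which spares us the intermediate statements.

\medskip
\noindent\textbf{Uniqueness of the weights}\quad
The election in Theorem~\ref{thm:unique} is a common generalization of the two in \citet{ABC}. Their Lemma~1 uses the case $a=1$ with each voter copied $b$ times, and their Lemma~2 uses the case $b=1$. \citet{Janson} derives uniqueness from bounds on representation thresholds, and he too treats $w_j>\frac1j$ and $w_j<\frac1j$ separately. What we add is the observation that comparing two arbitrary products $aw_a$ and $bw_b$ merges the cases and reduces the estimates to \eqref{eq:t}.

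Elections with disjoint party lists belong to the theory of apportionment, where D'Hondt's method is the only divisor method that respects lower quota \citep{BY}. \citet{BLS} connect weighted PAV rules with divisor methods, and \citet{DL} characterize PAV by another axiom on party lists. Finally, Janson's thresholds for general weights concern a fixed number of seats and so overlap with Theorem~\ref{thm:fixed}, in particular for $\ell=1$. We are not aware of an earlier statement of criterion \eqref{eq:crit} for all $\ell$.

\section{Conclusions}

\begin{table}[ht]
\centering
\begin{tabular}{@{}p{0.18\textwidth}p{0.37\textwidth}p{0.35\textwidth}@{}}
\toprule
 & \citet{ABC} & This paper\\
\midrule
PAV & a swap argument, an equality case, and an auxiliary theorem & one random deletion (a known inequality)\\[3pt]
Other weights & two lemmas, two constructions, two estimates & one construction and the comparison \eqref{eq:t}\\
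\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the characterization.}
\label{tab:summary}
\end{table}

We have proved that EJR characterizes PAV among the weighted PAV rules without auxiliary results or case distinctions; Table~\ref{tab:summary} lists what remains. The property of the harmonic weights that matters in both directions is that $jw_j$ is constant. For a fixed committee size, it suffices that these products satisfy \eqref{eq:crit}. We have shown this condition to be necessary only for non-increasing weights, and we leave open whether it is necessary for all weight vectors.

\end{document}
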